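\documentclass[conference,10pt,onecolumn]{IEEEtran}

\usepackage{times}
\usepackage{amsmath}
\usepackage{amssymb}
\newtheorem{thm}{Theorem}[section]
\newtheorem{definition}[thm]{Definition}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{ex}[thm]{Example}
\newtheorem{interpretation}[thm]{Interpretation}
\newtheorem{rem}[thm]{Remark}
\newenvironment{proof}{\begin{IEEEproof}}{\end{IEEEproof}}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\btau}{\boldsymbol{\tau}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\vol}{\operatorname{Vol}}
\newcommand{\erf}{\operatorname{erf}}

\begin{document}

\title{The Best Skewing of an Orthogonal Lattice in Gaussian Wiretap Channels, up to a Constant Factor}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Karrila and Hollanti proved that skewing an orthogonal lattice decreases the theta series that bounds the eavesdropper's correct decision probability in a Gaussian wiretap channel. We ask how large the decrease can be. For every orthogonal lattice we give an explicit function $W$ of the noise level such that all skewings have theta series at least $W/55$, while a single skewing has theta series at most $9W$ at all noise levels. For skewings of $q\Z^n$ inside $\Z^n$, with $q$ a prime power, we also determine the least correct decision probability itself up to absolute constants, assuming nearest-point decoding and an infinite constellation.
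\end{abstract}

\section{Introduction}

In lattice coset coding, a message is a coset of a sparse lattice $\Lambda_e$ in a dense lattice $\Lambda_b\subset\R^n$, and a random point of this coset is sent. The receiver Bob and the eavesdropper Eve observe it through additive white Gaussian noise of variances $\sigma_b^2$ and $\sigma_e^2$, respectively. The usual bounds for the receiver's error probability (REP) and the eavesdropper's correct decision probability (ECDP) are both expressed by the theta series $\psi_\Lambda(x)=\sum_{\mathbf t\in\Lambda}e^{-x\|\mathbf t\|^2}$; see \cite{OSB,KH} and the survey \cite{FHN}.

Karrila and Hollanti \cite{KH} compared the orthogonal lattice generated by $\diag(a_1,\dots,a_n)$ with its \emph{skewings}, the lattices generated by upper triangular matrices with the same diagonal. They showed that the orthogonal lattice has the largest $\psi$ in this family, at every $x$. We look at the other end of the family. How good is the best skewing, and does it have to be tuned to the noise level?

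Standard arguments give a partial answer. Put
\begin{equation}\label{defW}
v_k(x)=\frac{(\pi/x)^{k/2}}{a_1\cdots a_k},\qquad W(x)=\sum_{k=0}^n v_k(x),
\end{equation}
where $v_0=1$. By the Poisson formula, every skewing has $\psi\ge\max_k v_k$. Averaging as in the Minkowski--Hlawka theorem gives, for each fixed $x$, a skewing with $\psi(x)\le W(x)$. These bounds can differ by a factor $n+1$. In particular, they do not decide whether skewings of $\Z^n$ can keep $\psi(\pi)$ bounded as $n$ grows, as general lattices of unit volume can. We prove that the sum, and not the maximum, has the right order.
\begin{itemize}
\item[i)] Every skewing satisfies $\psi(x)\ge W(x)/55$ for all $x>0$. For skewings of $\Z^n$, the least value of $\psi(\pi)$ is $(\kappa+o(1))n$ with a constant $\kappa>0$.
\item[ii)] Every orthogonal lattice has a skewing with $\psi(x)\le 9W(x)$ for all $x>0$ simultaneously.
\item[iii)] Let $\Lambda_b=\Z^n$, let $q$ be a prime power, and let Eve decode to the nearest point of the infinite lattice $\Lambda_b$. Among the skewings $\Lambda_e\subset\Z^n$ of $q\Z^n$, the least ECDP is within absolute constant factors of $\sum_{k=0}^n q^{-k}p^{n-k}$, where $p$ is the probability that Eve rounds one coordinate correctly. Again one skewing serves for all noise levels.
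\end{itemize}

The closest earlier lower bound that we know is due to Cohn and de Courcy-Ireland \cite{CdCI}. For lattices of unit volume and fixed $x<4\pi/e$, it gives $\psi(x)\ge v_0+(1-o(1))v_n(x)$ as $n\to\infty$. Their theorem also covers nonlattice configurations, but it involves only the two end terms of \eqref{defW}. Result i) adds up all $n+1$ terms in every dimension, and its constant tends to $1$ if only widely separated terms are kept. B\'etermin and Petrache \cite{BP} minimize theta series over shifts of layers and give a product lower bound for translates of triangular lattices. Reverse Minkowski theorems \cite{RSD2} bound $\psi$ from above, as \cite{KH} does. Our proof of ii) relies on a monotonicity theorem of Regev and Stephens-Davidowitz \cite{RSD}.

\section{Preliminaries}

This section fixes the notation and collects the known facts that we use. Lattices are generated by the columns of their generator matrices, and $\Lambda^\star$ is the dual of $\Lambda$. All constants implied by $O(\cdot)$ are absolute.

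\begin{definition}
Let $\Lambda_o$ be generated by $\diag(a_1,\dots,a_n)$, $a_i>0$. A \emph{skewing} of $\Lambda_o$ is a lattice $\Lambda$ generated by an upper triangular matrix with diagonal $a_1,\dots,a_n$. Unlike in \cite{KH}, we allow $\Lambda=\Lambda_o$. We write the $k$th column as $a_k\mathbf e_k+\mathbf m_k$ with $\mathbf m_k\in\R^{k-1}$. The first $k$ columns generate a lattice $\Lambda_k\subset\R^k$ of volume $a_1\cdots a_k$, and $\Lambda_0=\{\mathbf 0\}$. We identify $\R^k$ with $\R^k\times\{\mathbf 0\}\subset\R^n$.
\end{definition}

Let $\gamma_\tau(y)=(2\pi\tau)^{-1/2}e^{-y^2/(2\tau)}$, and let $\gamma_{\btau}(\mathbf y)=\prod_i\gamma_{\tau_i}(y_i)$ for a vector $\btau$ of variances. The Poisson formula gives
\begin{equation}\label{poisson}
\sum_{\mathbf t\in\Lambda_k}\gamma_{\btau}(\mathbf t)=\frac1{a_1\cdots a_k}\sum_{\mathbf w\in\Lambda_k^\star}e^{-2\pi^2(\tau_1w_1^2+\dots+\tau_kw_k^2)} .
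\end{equation}
Taking all $\tau_i=1/(2x)$, we see that
\begin{equation}\label{mono}
\psi_{\Lambda_k}(x)/v_k(x)\ \text{ is at least $1$ and nondecreasing in $x$.}
\end{equation}

\begin{thm}[Regev and Stephens-Davidowitz \cite{RSD}]\label{thm:RSD}
For every full-rank lattice $\Lambda\subset\R^k$ and every $\mathbf u\in\R^k$, the ratio
$\psi_\Lambda(x)^{-1}\sum_{\mathbf t\in\Lambda}e^{-x\|\mathbf t+\mathbf u\|^2}$
is nonincreasing in $x>0$.
\end{thm}

The following averaging argument is classical, cf.\ \cite{DR} and, for theta series, \cite{Bost}.

\begin{lemma}\label{lem:glue}
Let $M$ and $N$ generate full-rank lattices $\Lambda\subset\R^k$ and $\Gamma\subset\R^l$, and let $X$ be uniform in $[0,1)^{k\times l}$. The lattice $\Lambda_X$ generated by $\left(\begin{smallmatrix}M&MX\\0&N\end{smallmatrix}\right)$ satisfies
\[
\E\,\psi_{\Lambda_X}(x)=\psi_\Lambda(x)+\frac{(\pi/x)^{k/2}}{\vol(\Lambda)}\bigl(\psi_\Gamma(x)-1\bigr).
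\]
\end{lemma}

\begin{proof}
The points of $\Lambda_X$ above $N\omega$, $\omega\in\Z^l$, form the translate $\Lambda+MX\omega$. For $\omega\ne\mathbf 0$, the vector $MX\omega$ is uniform modulo $\Lambda$. The mean of the Gaussian sum over this translate is therefore $\vol(\Lambda)^{-1}\int_{\R^k}e^{-x\|\mathbf y\|^2}d\mathbf y$.
\end{proof}

Comparison with an integral gives $\psi_{a\Z}(x)-1\le\sqrt{\pi/x}/a$. Hence, if $\Lambda_{k-1}$ is fixed and $\mathbf m_k$ is uniform modulo $\Lambda_{k-1}$, then
\begin{equation}\label{meanstep}
\E\bigl(\psi_{\Lambda_k}(x)-\psi_{\Lambda_{k-1}}(x)\bigr)=v_{k-1}(x)\bigl(\psi_{a_k\Z}(x)-1\bigr)\le v_k(x).
\end{equation}

\begin{interpretation}
Suppose that Eve decodes to the nearest point of $\Lambda_b$ and that the constellation has no boundary. With $\mathcal V$ the Voronoi cell of $\Lambda_b$, the ECDP and its bound from \cite{OSB} are
\begin{equation}\label{Pce}
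P_{c,e}=\int_{\Lambda_e+\mathcal V}\gamma_{(\sigma_e^2,\dots,\sigma_e^2)}(\mathbf y)\,d\mathbf y\ \le\ \frac{\vol(\Lambda_b)}{(\sqrt{2\pi}\sigma_e)^n}\,\psi_{\Lambda_e}\Bigl(\frac1{2\sigma_e^2}\Bigr).
\end{equation}
The union bound for the REP is $\frac12\bigl(\psi_{\Lambda_b}(1/(8\sigma_b^2))-1\bigr)$, see \cite{KH}. The flatness factor, which is used to bound the information leaked to Eve \cite{LLBS}, is $\psi_{\Lambda_e^\star}(2\pi^2\sigma_e^2)-1$. Sections \ref{sec:lower} and \ref{sec:upper} treat $\psi$, and Section \ref{sec:exact} treats the integral in \eqref{Pce}.
\end{interpretation}

\section{A lower bound for all skewings}\label{sec:lower}

By \eqref{mono}, the sublattice $\Lambda_k$ carries Gaussian mass at least $v_k$. These masses cannot simply be added, because the sublattices are nested. We will put on $\Lambda_k$ a Gaussian that is slightly widened, most of all in its last coordinates. This moves its mass away from the earlier sublattices, and \eqref{poisson} still applies. The overlaps are then estimated by the second moment method.

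Fix a nonincreasing square-summable sequence $\beta_0,\beta_1,\dots$ in $(0,1)$, and put
\[
B=\prod_{t\ge0}(1-\beta_t^2)^{-1/2},\qquad \delta_r=\prod_{t=0}^{r-1}(1+\beta_t)^{-1/2}.
\]
Square-summability is the condition in Kakutani's theorem \cite{Kak} for equivalence of the corresponding product measures. It still allows $\delta_r$ to decay like a power of $r$. We state the lemma in a form that also serves in Section \ref{sec:exact}.

\begin{lemma}\label{lem:chain}
Let $\nu$ be a Borel measure on $\R^n$, let $A_0\subset\dots\subset A_n$ be Borel sets, and let $\tau,\eta,w_0,\dots,w_n>0$. For $\btau\in[\tau,\infty)^n$ put $F_k(\btau)=\int_{A_k}\gamma_{\btau}\,d\nu$. Assume that, for every $k$,
\begin{itemize}
\item[a)] $F_k$ is finite and nonincreasing in $\tau_i$ for $i\le k$;
\item[b)] $\tau_i^{\eta/2}F_k(\btau)$ is nonincreasing in $\tau_i$ for $i>k$;
\item[c)] $F_k(\btau)\ge w_k$ whenever $\tau_i=\tau$ for all $i>k$.
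\end{itemize}
If $d$ is a positive integer and distinct elements of $K\subset\{0,\dots,n\}$ differ by at least $d$, then
\[
\sum_{k\in K}w_k\le B\Bigl(1+2\sum_{m\ge1}\delta_{md}^{\,\eta}\Bigr)F_n(\tau,\dots,\tau).
\]
\end{lemma}

\begin{proof}
Define $\btau^{(k)}$ by $\tau^{(k)}_i=\tau(1+\beta_{k-i})$ for $i\le k$ and $\tau^{(k)}_i=\tau$ for $i>k$. Let $g_k=\gamma_{\btau^{(k)}}$, so that $g_0=\gamma_{(\tau,\dots,\tau)}$, and let $Z_k=F_k(\btau^{(k)})$. By c), $Z_k\ge w_k$.

For $\beta,\beta'\in[0,1)$, a direct calculation gives
\[
\frac{\gamma_{\tau(1+\beta)}\,\gamma_{\tau(1+\beta')}}{\gamma_\tau}=\frac{\gamma_{\tau'}}{\sqrt{1-\beta\beta'}},\qquad \tau'=\tau\,\frac{(1+\beta)(1+\beta')}{1-\beta\beta'} .
\]
Let $j\le k$, and apply this in each coordinate. We get $g_jg_k/g_0=c\,\gamma_{\btau'}$ with
\[
c=\prod_{i=1}^j(1-\beta_{j-i}\beta_{k-i})^{-1/2}\le B.
\]
Here $\tau'_i\ge\tau_i^{(j)}$ for $i\le j$, while $\tau'_i=(1+\beta_{k-i})\tau_i^{(j)}$ for $j<i\le k$, and $\tau'_i=\tau_i^{(j)}$ for $i>k$. Using a) on the first group of coordinates and b) on the second, we obtain
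\begin{equation}\label{overlap}
\int_{A_j}\frac{g_jg_k}{g_0}\,d\nu\le B\,F_j(\btau')\le B\,\delta_{k-j}^{\,\eta}Z_j .
\end{equation}

Now put
\[
H=\sum_{k\in K}\frac{w_k}{Z_k}\,g_k\mathbf 1_{A_k},\qquad S=\int H\,d\nu=\sum_{k\in K}w_k .
\]
We expand $H^2$. Since $A_j\cap A_k=A_j$ for $j\le k$ and $w_k/Z_k\le1$, Eq.~\eqref{overlap} gives
\[
\int\frac{H^2}{g_0}\,d\nu\le B\sum_{j\in K}w_j\Bigl(1+2\sum_{k\in K,\,k>j}\delta_{k-j}^{\,\eta}\Bigr)\le BS\Bigl(1+2\sum_{m\ge1}\delta_{md}^{\,\eta}\Bigr).
\]
The function $H$ vanishes outside $A_n$, so the Cauchy--Schwarz inequality yields $S^2\le F_n(\tau,\dots,\tau)\int H^2/g_0\,d\nu$. The claim follows.
\end{proof}

\begin{thm}\label{thm:lower}
Every skewing $\Lambda$ of $\Lambda_o$ satisfies
\begin{equation}\label{main}
\psi_\Lambda(x)\ge \frac{W(x)}{55}\qquad\text{for all }x>0 .
\end{equation}
Moreover, if $d\ge2$ is an integer and distinct elements of $K\subset\{0,\dots,n\}$ differ by at least $d$, then
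\begin{equation}\label{gaps}
\sum_{k\in K}v_k(x)\le\Bigl(1+O\Bigl(\frac{\log^2 d}{d}\Bigr)\Bigr)\psi_\Lambda(x).
\end{equation}
\end{thm}

\begin{interpretation}
By the QR decomposition, a lattice with any chosen basis is isometric to a skewing, the $a_i$ being the Gram--Schmidt norms. The theorem is therefore a statement about all lattices.
\begin{itemize}
\item[i)] For any lattice and any basis, with $\Lambda_k$ generated by the first $k$ basis vectors, $\psi_\Lambda(\pi)\ge\frac1{55}\sum_{k=0}^n\vol(\Lambda_k)^{-1}$.
\item[ii)] For $K=\{0,n\}$ and unit volume, \eqref{gaps} reads $\psi_\Lambda(\pi)\ge2-o(1)$, which is the lattice case of \cite{CdCI} at $x=\pi$. Eq.~\eqref{gaps} extends this to chains of sublattices, uniformly in their length and volumes.
\item[iii)] The leading constant $1$ in \eqref{gaps} is optimal. Fix $x$, ranks $K=\{0=k_0<\dots<k_m=n\}$ with gaps at least $2$, and the volumes of the $\Lambda_{k_i}$. Siegel's mean value theorem \cite{Siegel} gives lattices $\Gamma$ of any rank $l\ge2$ and any volume with $\psi_\Gamma(x)-1\le(\pi/x)^{l/2}/\vol(\Gamma)$. Joining such lattices by Lemma \ref{lem:glue} gives a chain with the prescribed data and $\psi_\Lambda(x)\le\sum_{k\in K}v_k(x)$.
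\end{itemize}
\end{interpretation}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
We apply Lemma \ref{lem:chain} to the counting measure of $\Lambda$, with $A_k=\Lambda_k$ and $\tau=1/(2x)$. Then $F_k$ is the sum \eqref{poisson} multiplied by $\prod_{i>k}(2\pi\tau_i)^{-1/2}$. Hence a)--c) hold with $\eta=1$ and $w_k=(x/\pi)^{n/2}v_k(x)$, and $F_n(\tau,\dots,\tau)=(x/\pi)^{n/2}\psi_\Lambda(x)$. It remains to choose the $\beta_t$.

For \eqref{main}, take $d=1$ and $\beta_t=4/(t+10)$. Both products telescope:
\[
B^2=\frac{10\cdot11\cdot12\cdot13}{6\cdot7\cdot8\cdot9},\qquad
\delta_r^2=\frac{10\cdot11\cdot12\cdot13}{(r+10)(r+11)(r+12)(r+13)} .
\]
Consequently,
\begin{equation}\label{numbers}
B<2.39,\qquad \delta_r\le\frac{131}{(r+10)(r+13)}\quad(r\ge1).
\end{equation}
Thus $\sum_{r\ge1}\delta_r\le\frac{131}3\bigl(\frac1{11}+\frac1{12}+\frac1{13}\bigr)<11$, and the constant in the lemma is less than $2.39\cdot23<55$.

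For \eqref{gaps}, we may assume $d\ge64$ in view of \eqref{main}. Take $\alpha=4\log_2d$ and $\beta_t=\alpha/(t+d)\le1/2$. Then $\log B\le\sum_t\beta_t^2\le2\alpha^2/d$. Since $\log(1+\beta_t)\ge\beta_t/2$, we also have $\delta_r\le(1+r/d)^{-\alpha/4}$. Therefore $\sum_{m\ge1}\delta_{md}\le\sum_{m\ge2}m^{-\log_2d}=O(1/d)$, which proves \eqref{gaps}.
\end{proof}

For the cubic lattice we can also remove the contribution of the origin, as the REP bound and the flatness factor require. Let $\psi_n^{\min}(x)$ be the minimum of $\psi_\Lambda(x)$ over the skewings of $\Z^n$. It is attained, since the entries above the diagonal can be reduced to $[0,1]$.

\begin{cor}\label{cor:cubic}
For all $n\ge1$ and $x>0$,
\[
\frac1{110}\le\frac{\psi_n^{\min}(x)-1}{(\psi_\Z(x)-1)\sum_{k=0}^{n-1}(\pi/x)^{k/2}}\le1 .
\]
Furthermore, $\psi_n^{\min}(\pi)/n$ converges to a limit $\kappa$ with $1/55\le\kappa\le\psi_\Z(\pi)-1<0.087$.
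\end{cor}

\begin{proof}
The upper bound follows by using the equality in \eqref{meanstep} for $k=1,\dots,n$. For the lower bound, write $s=\sqrt{\pi/x}$ and $D=\sum_{k<n}s^k$, so that $W=1+sD\ge D$ and $\psi_\Z-1\le s$. If $W\ge110$, then \eqref{main} gives $\psi_\Lambda-1\ge W/110\ge(\psi_\Z-1)D/110$. If $W<110$, then $D<110$, and $\Lambda\supset\Lambda_1=\Z$ gives the same bound.

By Lemma \ref{lem:glue}, the sequence $\psi_n^{\min}(\pi)-1$ is subadditive. By Fekete's lemma, the limit $\kappa$ exists and is at most the first term. Finally, \eqref{main} gives $\kappa\ge1/55$.
\end{proof}

Taking duals and reversing the order of the coordinates permutes the skewings of $\Z^n$. Hence, at each noise level, the corollary determines within a factor $110$ both the least union bound for the REP and the least flatness factor among these skewings.

\begin{ex}
Let $n=256$ and $x=\pi$. The cubic lattice has $\psi>10^9$. Its best skewing has $4.6<\psi<23.2$, while by Siegel's theorem some lattice of the same volume has $\psi\le2$. In general, the best skewing of $\Z^n$ falls short of the best lattice of unit volume at $x=\pi$ by a factor of order exactly $n$.
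\end{ex}

\section{One skewing for all noise levels}\label{sec:upper}

The skewing given by \eqref{meanstep} depends on $x$, and a first moment bound at each $x$ does not control all $x$ at once. We choose the columns one at a time, comparing the mass already built with the mass still to come. Write $\psi_k=\psi_{\Lambda_k}$ and $U_k=v_k+\dots+v_n$, with $U_{n+1}=0$.

\begin{lemma}\label{lem:step}
Let $1\le k\le n$, and let $\Lambda_{k-1}$ be given. There is a choice of $\mathbf m_k$ such that, at every $x>0$,
\[
\sqrt{\psi_k}\le\max\bigl(\sqrt{\psi_{k-1}},\sqrt{U_k}\bigr)+\frac{v_k}{\sqrt{U_k}} .
\]
\end{lemma}

\begin{proof}
Put $R=U_k/\psi_{k-1}$. The function $U_k/v_{k-1}$ decreases strictly from $\infty$ to $0$. By \eqref{mono}, $R$ is thus a continuous decreasing bijection of $(0,\infty)$. Let $x_r$ be the solution of $R(x_r)=r$. Next, put
\[
Y=\psi_k-\psi_{k-1}=\sum_{\omega\in\Z\setminus\{0\}}e^{-x\omega^2a_k^2}\sum_{\mathbf t\in\Lambda_{k-1}}e^{-x\|\mathbf t+\omega\mathbf m_k\|^2},
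\qquad
h=\frac{RY}{v_k}=\frac{Y}{\psi_{k-1}}\cdot\frac{U_k}{v_k}.
\]
For every $\mathbf m_k$, the factor $Y/\psi_{k-1}$ is nonincreasing in $x$ by Theorem \ref{thm:RSD} (trivially so if $k=1$). So is $U_k/v_k$. Hence $h(x_r)$ is nondecreasing in $r$.

For uniform $\mathbf m_k$, Eq.~\eqref{meanstep} gives $\E\,h(x_r)\le r$. The quantity
\[
J=h(x_1)+\frac12\int_0^1r^{-3/2}h(x_r)\,dr
\]
therefore has mean at most $2$. Fix $\mathbf m_k$ with $J\le2$. For $0<r\le1$, monotonicity gives
\[
2\ge h(x_r)\Bigl(1+\frac12\int_r^1u^{-3/2}du\Bigr)=\frac{h(x_r)}{\sqrt r}.
\]
In other words, for $x\ge x_1$, where $\psi_{k-1}\ge U_k$, we have
\begin{equation}\label{largex}
\psi_k\le\psi_{k-1}+2v_k\sqrt{\psi_{k-1}/U_k}.
\end{equation}
For $x<x_1$, where $\psi_{k-1}<U_k$, we use \eqref{mono} and then \eqref{largex} at $x_1$:
\[
\frac{\psi_k(x)}{v_k(x)}\le\frac{\psi_k(x_1)}{v_k(x_1)}\le\frac{U_k(x_1)}{v_k(x_1)}+2\le\frac{U_k(x)}{v_k(x)}+2 .
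\]
With $\mu=\max(\psi_{k-1},U_k)$, both cases give $\psi_k\le\mu+2v_k\sqrt{\mu/U_k}\le(\sqrt\mu+v_k/\sqrt{U_k})^2$.
\end{proof}

\begin{thm}\label{thm:upper}
Every $\Lambda_o$ has a skewing $\Lambda$ such that
\[
\psi_\Lambda(x)\le9\,W(x)\qquad\text{for all }x>0 .
\]
\end{thm}

\begin{interpretation}
By Theorem \ref{thm:lower}, this skewing satisfies $\psi_\Lambda(x)\le495\,\psi_{\Lambda'}(x)$ for every skewing $\Lambda'$ of $\Lambda_o$ and every $x$. Knowing the noise level is thus worth at most a constant factor in $\psi$, whatever the dimension and the diagonal. The entries of $\Lambda$ are real numbers, so $\Lambda$ need not lie in a prescribed dense lattice. We turn to this constraint in Section \ref{sec:exact}.
\end{interpretation}

\begin{proof}[Proof of Theorem \ref{thm:upper}]
Choose the columns successively by Lemma \ref{lem:step}. We claim that
\[
\sqrt{\psi_k}+2\sqrt{U_{k+1}}\le3\sqrt W\qquad(0\le k\le n).
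\]
This holds for $k=0$, because $\psi_0=1\le W$ and $U_1\le W$. Since $v_k=U_k-U_{k+1}$, we have $v_k/\sqrt{U_k}\le2(\sqrt{U_k}-\sqrt{U_{k+1}})$. The lemma now gives
\[
\sqrt{\psi_k}+2\sqrt{U_{k+1}}\le\max\bigl(\sqrt{\psi_{k-1}}+2\sqrt{U_k},\ 3\sqrt{U_k}\bigr),
\]
and the claim follows by induction. The case $k=n$ is the theorem.
\end{proof}

\section{Skewing only the eavesdropper's lattice}\label{sec:exact}

To retain Gray labeling, Karrila and Hollanti propose to keep $\Lambda_b$ orthogonal and to replace $\Lambda_e=q\Lambda_b$, with $q$ a power of two, by a skewing inside $\Lambda_b$. We treat $\Lambda_b=\Z^n$ and call the skewings of $q\Z^n$ contained in $\Z^n$ \emph{integer skewings}. Here we can work with the ECDP itself. Let
\[
p_\tau(m)=\int_{m-1/2}^{m+1/2}\gamma_\tau(y)\,dy,\qquad \hat p_\tau(\xi)=\sum_{m\in\Z}p_\tau(m)\cos(2\pi m\xi)
\]
be the law of one rounded noise coordinate and its Fourier transform. For an integer skewing, orthogonality of the characters of $\Z^k/\Lambda_k$ gives
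\begin{equation}\label{dpoisson}
\sum_{\mathbf t\in\Lambda_k}\prod_{i=1}^kp_{\tau_i}(t_i)=q^{-k}\sum_{\boldsymbol\xi\in\Lambda_k^\star/\Z^k}\ \prod_{i=1}^k\hat p_{\tau_i}(\xi_i).
\end{equation}
For $k=n$ and all $\tau_i=\sigma_e^2$, this is $P_{c,e}$.

\begin{lemma}\label{lem:round}
For every $\xi\in\R$, the value $\hat p_\tau(\xi)$ is positive and nonincreasing in $\tau$. Hence the sum \eqref{dpoisson} is at least $q^{-k}$ and nonincreasing in each $\tau_i$.
\end{lemma}

\begin{proof}
We have $\hat p_\tau(0)=1$, and by symmetry and periodicity we may assume $0<\xi\le1/2$. The Jacobi triple product \cite[Sec.~21.3]{WW} gives
\[
T(\xi):=\sum_{y\in\Z+1/2}\gamma_\tau(y)\cos(2\pi y\xi)=c_\tau\cos(\pi\xi)\prod_{m\ge1}\bigl(1+2e^{-m/\tau}\cos(2\pi\xi)+e^{-2m/\tau}\bigr)
\]
with $c_\tau>0$. The infinite product is positive and nonincreasing on $[0,1/2]$, so $T'(\xi)<0$. By the heat equation, $\partial_\tau p_\tau(m)=\frac12\bigl(\gamma_\tau'(m+\frac12)-\gamma_\tau'(m-\frac12)\bigr)$. Summing by parts and using $\gamma_\tau'(y)=-y\gamma_\tau(y)/\tau$, we get
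\[
\partial_\tau\hat p_\tau(\xi)=\sin(\pi\xi)\sum_{y\in\Z+1/2}\gamma_\tau'(y)\sin(2\pi y\xi)=\frac{\sin(\pi\xi)}{2\pi\tau}\,T'(\xi)<0 .
\]
Finally, $|1-e^{2\pi i\xi}|\,|\hat p_\tau(\xi)|\le\sum_m|p_\tau(m)-p_\tau(m-1)|=2p_\tau(0)$, which tends to $0$ as $\tau\to\infty$. Thus $\hat p_\tau(\xi)$ decreases strictly to $0$ and is positive.
\end{proof}

\begin{thm}\label{thm:exact}
Let $\Lambda_b=\Z^n$, let $q\ge2$ be an integer, and let $P_{c,e}$ be the integral in \eqref{Pce}. Put
\[
p=p_{\sigma_e^2}(0)=\erf\Bigl(\frac1{2\sqrt2\,\sigma_e}\Bigr),\qquad W_e=\sum_{k=0}^nq^{-k}p^{n-k}.
\]
Every integer skewing $\Lambda_e$ of $q\Z^n$ has $P_{c,e}\ge W_e/115$ for all $\sigma_e>0$. If $q$ is a prime power, there is an integer skewing with $P_{c,e}\le C\,W_e$ for all $\sigma_e>0$, where $C$ is an absolute constant.
\end{thm}

\begin{interpretation}
A blind guess succeeds with probability $q^{-n}$, so $q^nP_{c,e}$ measures the advantage of Eve's decoder. Fix $\sigma_e$ and a prime power $q$, and let $n$ grow.
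\begin{itemize}
\item[i)] For $\Lambda_e=q\Z^n$ the advantage is $\bigl(\sum_{j=0}^{q-1}\hat p_{\sigma_e^2}(j/q)\bigr)^n$. By Lemma \ref{lem:round}, it grows exponentially at every noise level.
\item[ii)] For the best integer skewing it has order $\sum_{j=0}^n(qp)^j$. It is bounded if $p<1/q$, has order $n$ if $p=1/q$, and has order $(qp)^n$ if $p>1/q$.
\end{itemize}
\end{interpretation}

\begin{proof}[Proof of Theorem \ref{thm:exact}]
Write $\tau=\sigma_e^2$.

\emph{Lower bound.} If $\tau\le1/2$, then $p\ge\erf(1/2)>0.52$ and $qp>1.04$. Summing a geometric series gives $W_e\le26p^n\le26P_{c,e}$.

If $\tau>1/2$, we apply Lemma \ref{lem:chain} to the Lebesgue measure and $A_k=\Lambda_k+[-\frac12,\frac12)^n$. Then $F_k$ is the sum \eqref{dpoisson} multiplied by $\prod_{i>k}p_{\tau_i}(0)$. By Lemma \ref{lem:round}, a) and c) hold with $w_k=q^{-k}p^{n-k}$. For $u\ge1/2$,
\[
-u\,\partial_up_u(0)=\tfrac12\gamma_u(\tfrac12)\ge\tfrac12e^{-1/4}\gamma_u(0)\ge\tfrac38\,p_u(0),
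\]
so b) holds with $\eta=3/4$. Take $\beta_t=4/(t+10)$ again. By \eqref{numbers}, $\delta_r\le131(r+11)^{-2}$, and hence $\sum_{r\ge1}\delta_r^{3/4}\le131^{3/4}\cdot2/\sqrt{11}<23.5$. The constant in the lemma is less than $2.39\cdot48<115$.

\emph{Upper bound: monotonicity.} We parametrize the noise by $z=1/(qp)$, which increases from $1/q$ to $\infty$ with $\tau$. Put
\[
\rho_k(z)=\sum_{\mathbf t\in\Lambda_k}\prod_{i=1}^k\frac{p_\tau(t_i)}{p},\qquad Y_k=\rho_k-\rho_{k-1},\qquad f(z)=\frac{\rho_n(z)}{\max(1,z)^n},
\]
where $\rho_0=1$. Since $P_{c,e}=p^n\rho_n(z)$ and $W_e=p^n\sum_kz^k$, we have to achieve
\begin{equation}\label{goal}
f(z)\le C\sum_{k=0}^ne^{-k|\log z|}\qquad\text{for all }z>1/q .
\end{equation}
The integral $\int_{m-1/2}^{m+1/2}e^{-(y^2-1/4)/(2\tau)}dy$ increases with $\tau$ for $m\ne0$ and decreases for $m=0$. Hence every ratio $p_\tau(m)/p$, and therefore $\rho_n$, is nondecreasing in $z$. On the other hand, $\rho_n(z)/z^n=q^nP_{c,e}$ is nonincreasing by Lemma \ref{lem:round}. So, for any integer skewing, $f$ is nondecreasing for $z\le1$ and nonincreasing for $z\ge1$.

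\emph{Upper bound: one column.} Suppose that $G=\Z^{k-1}/\Lambda_{k-1}$ is cyclic, as it is for $k=1$. Let $\mathbf m_k\in\Z^{k-1}$ represent a uniformly random generator of $G$. Since $-q\mathbf e_k\equiv\mathbf m_k$ modulo $\Lambda_k$, the group $\Z^k/\Lambda_k$ is again cyclic, with generator $\mathbf e_k$.

As $q$ is a prime power, at least half of the $q^{k-1}$ elements of $G$ are generators. Multiplication by an integer $\omega\ne0$ is at most $|\omega|$-to-one on $G$. So $\omega\mathbf m_k$ takes each value in $G$ with probability at most $2|\omega|q^{1-k}$. The layer of $\Lambda_k$ at height $q\omega$ is $\Lambda_{k-1}+\omega\mathbf m_k$, and hence
\[
p^k\,\E\,Y_k\le2q^{1-k}\sum_{\omega\ne0}|\omega|\,p_\tau(q\omega).
\]
For $\omega\ge1$, each of the $q$ integers $t\in(q\omega-q,q\omega]$ satisfies $\omega\,p_\tau(q\omega)\le(1+t/q)p_\tau(t)$. It follows that
\[
q\sum_{\omega\ne0}|\omega|\,p_\tau(q\omega)\le1+\frac1q\sum_{t\in\Z}|t|\,p_\tau(t)\le1+\frac{\sigma_e\sqrt{2/\pi}+1/2}{q}.
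\]
If $z\le2$, then $1/(2q)\le p\le1/(\sqrt{2\pi}\sigma_e)$, and the right side is at most $1+2/\pi+1/4<2$. Thus
\begin{equation}\label{dmean}
\E\,Y_k(z)\le4z^k\qquad(1/q<z\le2).
\end{equation}

\emph{Upper bound: all noise levels.} Let $\varepsilon$ range over $1/2,1/4,1/8,\dots$, so that \eqref{dmean} applies at $z=e^{\pm\varepsilon}$ and at $z=1$. Put $\phi(t)=\max(t,1/t)^{1/2}$. For every $r>0$ we have $\sum_\varepsilon1/\phi(r\varepsilon)\le2/(1-2^{-1/2})<7$. By \eqref{dmean}, we can choose the generators $\mathbf m_1,\dots,\mathbf m_n$ successively so that
\[
Y_k(1)+\sum_\varepsilon\left(\frac{e^{k\varepsilon}\,Y_k(e^{-\varepsilon})}{\phi(k\varepsilon)}+\frac{e^{-k\varepsilon}\,Y_k(e^{\varepsilon})}{\phi((n+1-k)\varepsilon)}\right)\le4(1+7+7)=60
\]
for every $k$. All terms are nonnegative, so each is at most $60$. Summing over $k$ gives $f(1)\le1+60n$ and
\[
f(e^{\pm\varepsilon})\le1+60\sum_{r\ge1}e^{-(r-1)\varepsilon}\phi(r\varepsilon)=O(1/\varepsilon).
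\]
The last step holds because $e^{-t}\phi(t)$ is bounded by the decreasing integrable function $t^{-1/2}(1+t)e^{-t}$.

The bound on $f(1)$ proves \eqref{goal} at $z=1$. For $z\ne1$, let $\ell=\min(|\log z|,1)$ and pick $\varepsilon\in[\ell/2,\ell]$. The monotonicity of $f$ on either side of $1$ gives $f(z)=O(\min(n,1/\ell))$. The sum in \eqref{goal} is at least $e^{-1}\min(n,1/\ell)$, so \eqref{goal} follows.
\end{proof}

\begin{ex}
Let $q=2$, which is one message bit per coordinate. The threshold $p=1/2$ lies at $\sigma_e=0.7413\ldots$. Since $\psi\ge1$, the bound in \eqref{Pce} is at least $(\sqrt{2\pi}\sigma_e)^{-n}$, which is exponentially larger than $2^{-n}$ for $\sigma_e<2/\sqrt{2\pi}=0.7978\ldots$. For fixed $\sigma_e$ between these two values, the skewing of Theorem \ref{thm:exact} keeps the advantage of Eve's decoder bounded, although the theta series bound cannot show this for any sublattice of index $2^n$.
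\end{ex}

\section{Conclusions}

Up to absolute constants, the least theta series among the skewings of an orthogonal lattice is the sum $W$ read off from the diagonal, and one skewing attains this order at all noise levels. When Bob's lattice is cubic and the scaling factor is a prime power, the same holds for the correct decision probability of a nearest-point decoder, with $W_e$ in place of $W$. The good skewings are obtained by averaging, and we do not give an efficient way to find them. The value of $\kappa$ and the analogue of Theorem \ref{thm:exact} for maximum-likelihood coset decoding remain open.

\end{document}
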